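\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Additive Resilience in Min-Sum Clustering:\\ The Threshold Is One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the additive perturbation model of Ben-David and Reyzin~\cite{BR}, in which distances are at most $1$ and the optimal clustering must survive an increase of up to $\beta$ in each distance. They prove that min-sum clustering is NP-hard for $\beta<1/2$ under a weaker, local condition called stability. Their work leaves the complexity of the resilient instances open.

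Assuming the planted clique hypothesis, we show that the polynomial-time threshold for resilient instances is exactly $1/2$: every fixed $\beta>1/2$ admits a polynomial-time algorithm, and no $\beta<1/2$ does. The lower bound also holds for multiplicative $(2-\epsilon)$-resilience. It is unlikely that it can be strengthened to NP-hardness, because we give an $n^{O(\log n)}$-time algorithm for every $\beta>2/5$. This running time is optimal throughout $2/5<\beta<1/2$ if planted clique requires quasi-polynomial time of the same form. For small constant $\beta$ the problem is NP-hard under randomized reductions. A single resilience parameter therefore takes min-sum clustering through three levels of complexity.
\end{abstract}

\section{Introduction}

The min-sum objective asks for a partition of $n$ points into $k$ clusters that minimizes the total distance within clusters. Like most clustering objectives, it is NP-hard to optimize. Bilu and Linial~\cite{BL} propose restricting attention to \textbf{perturbation resilient} instances, whose optimum is unaffected when distances are multiplied by factors between $1$ and $\alpha$. One then asks how much resilience an efficient algorithm needs.

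Ben-David and Reyzin~\cite{BR} approach this question through lower bounds. They define \textbf{min-sum stability}, a consequence of resilience which says that each point prefers its own cluster by a margin. They also introduce \textbf{additive} versions of resilience and stability for metrics of diameter at most $1$. They prove NP-hardness for stable instances with multiplicative parameter $2-\epsilon$ and with additive parameter $1/2-\epsilon$.

Their hard instances need not be resilient, and may even have several optima. They point out that an algorithm might therefore succeed on all resilient instances at parameters where stable instances are hard. We determine when this happens for additive perturbations of the min-sum objective.

\subsection{Our results}

In Section~\ref{sec:lbs} we show that both constants of~\cite{BR} remain valid for resilience itself. Min-sum clustering is as hard as planted clique on instances that are simultaneously additive $(1/2-\epsilon)$-resilient and multiplicative $(2-\epsilon)$-resilient (Theorem~\ref{thm:lb}). This holds even if all optimal clusters have the same size and all distances are $1/2$ or $1$.

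In Section~\ref{sec:poly} we show that the constant $1/2$ cannot be improved. For each fixed $\beta>1/2$, additive $\beta$-resilient instances can be solved in polynomial time, with no assumption on $k$ or on the cluster sizes (Theorem~\ref{thm:poly}). Stable instances, in contrast, remain NP-hard for all $\beta<3/4$ (Theorem~\ref{thm:stable}).

In Section~\ref{sec:qp} we show that the strength of the lower bound cannot be improved either. For each fixed $\beta>2/5$, local search on a modified objective finds the exact optimum in time $n^{O(\log n)}$ (Theorem~\ref{thm:qp}). The Appendix shows that NP-hardness does set in at some constant $\beta_0>0$ (Theorem~\ref{thm:np}). The table summarizes the results for additive resilience.

\begin{center}
\begin{tabular}{lll}
\hline
Parameter & Algorithm & Lower bound (assumption)\\
\hline
$0<\beta\le\beta_0$ & & not polynomial ($\mathrm{NP}\ne\mathrm{RP}$)\\
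$0<\beta<1/2$ & & not polynomial (planted clique)\\
$2/5<\beta<1/2$ & $n^{O(\log n)}$ & not $n^{o(\log n)}$ (strong planted clique)\\
$\beta>1/2$ & $n^{O(1)}$ & \\
\hline
\end{tabular}
\end{center}

Both algorithms are deterministic and unconditional. The constants in their exponents depend on $\beta$.

\subsection{Previous work}

\subsubsection{Resilience in clustering}

For center-based objectives, the multiplicative resilience known to suffice was lowered from $3$~\cite{ABS} to $1+\sqrt2$~\cite{BLi} and then to $2$~\cite{AMM}. Balcan et~al.~\cite{BHW} show that $2$ is the exact threshold for $k$-center. Friggstad et~al.~\cite{FKS} prove that $k$-means is hard on $(1+\epsilon_0)$-resilient instances, for a small constant $\epsilon_0$, using a PCP hypothesis that Paradise~\cite{Par} later proved.

For min-sum, Balcan and Liang~\cite{BLi} give an algorithm for multiplicative resilience above $3t$, where $t$ is essentially the ratio of the largest to the smallest cluster size. Through the reduction in~\cite{BR}, this handles additive parameters $\beta>t-1/3$. It thus needs $\beta>2/3$ even for clusters of equal size. On the negative side, besides~\cite{BR}, Daniely et~al.~\cite{DLS} prove NP-hardness at margin $5/2$ for a condition on average distances that is closely related to min-sum stability. We know of no earlier lower bound for min-sum instances with constant resilience, additive or multiplicative. A different additive model, in which Euclidean points are displaced, is studied for $k$-means in~\cite{VDW}.

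\subsubsection{Techniques from other settings}

Our reduction begins with the randomized graph product of Berman and Schnitger~\cite{BS}, which Manurangsi et~al.~\cite{MRS} apply to planted clique. We need an additional property of the product, namely that nothing except the planted clique is dense. We must then place \emph{every} point in a hidden clique. Kothari et~al.~\cite{KVWX} reduce planted clique to a model in which cliques cover most vertices. We cover all of them, in a graph that is no longer random, by the classical device of placing copies of a graph on the edges of a hypergraph of large girth (see, e.g.,~\cite{NR}).

Local search is analyzed on resilient center-based instances in~\cite{CS,FKS}, and local search on a modified objective appears in~\cite{KMSV}. We explore our neighborhoods by the sampling and linear programming method of Arora et~al.~\cite{AKK}. A similar pairing of a quasi-polynomial algorithm with a planted clique lower bound is known for approximate Nash equilibria of high welfare~\cite{LMM,HK}.

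\section{Notation and preliminaries}\label{sec:prelim}

An instance consists of a set $S$ of $n$ points, a rational metric $d$ on $S$ with values in $[0,1]$, and an integer $1<k<n$. For a partition $\cX$ of $S$, let $E(\cX)$ be the set of unordered pairs that lie in a common part. For a function $f$ on pairs and a set $A$ of pairs, write $f(A)=\sum_{\{p,q\}\in A}f(p,q)$. The \textbf{min-sum objective} is $\Phi(\cX)=d(E(\cX))$, minimized over partitions into $k$ parts. We denote the optimum by $\cC=\{C_1,\dots,C_k\}$ and reserve the word \emph{cluster} for its parts. Logarithms are to base $2$.

\begin{definition}[\cite{BL,BR}]
An instance is \textbf{additive $\beta$-resilient} if $\cC$ is the unique optimum under every function $d'$ with $d\le d'\le d+\beta$. It is \textbf{multiplicative $\alpha$-resilient} if the same holds whenever $d\le d'\le\alpha d$. The function $d'$ need not be a metric.
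\end{definition}

\begin{definition}[\cite{BR}]
Write $d(p,A)=\sum_{q\in A}d(p,q)$. An instance is \textbf{additive $\beta$-min-sum stable} if $d(p,C_i)+\beta(|C_i|-1)<d(p,C_j)$ for all $i\ne j$ and $p\in C_i$.
\end{definition}

When a partition $\cX$ is compared with $\cC$, its \textbf{joined} and \textbf{broken} pairs are
$$J=E(\cX)\setminus E(\cC),\qquad B=E(\cC)\setminus E(\cX).$$

\begin{lemma}\label{lem:char}
Let $\cC$ be a partition into $k$ parts. The instance is additive $\beta$-resilient with optimum $\cC$ if and only if every partition $\cX\ne\cC$ into at most $k$ parts satisfies
\begin{equation}\label{eq:res}
d(J)>d(B)+\beta|B|.
\end{equation}
If every such partition satisfies $d(J)>\alpha\, d(B)$, the instance is multiplicative $\alpha$-resilient.
\end{lemma}

\begin{proof}
Under $d'$, the cost of $\cX$ exceeds that of $\cC$ by $d'(J)-d'(B)$. This gives both sufficient conditions. For necessity, add $\beta$ to the distances in $E(\cC)$. The partition $\cC$ remains strictly cheaper than every other partition into $k$ parts. It is also strictly cheaper than those with fewer parts, since refining a partition lowers its cost.
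\end{proof}

\begin{lemma}\label{lem:sep}
In an additive $\beta$-resilient instance with $\beta\ge2/5$, any two clusters satisfy $|C_i|\le3|C_j|$, and points in different clusters are at distance greater than $\beta$.
\end{lemma}

\begin{proof}
Let $p\in C_i$ and $q\in C_j$ with $i\ne j$. Applying~\eqref{eq:res} to the partition obtained by moving $p$ to $C_j$ gives $|C_j|>\beta(|C_i|-1)$. Hence $|C_i|-1<3|C_j|$.

If $|C_i|+|C_j|>2$, exchange $p$ and $q$. The triangle inequality gives $d(J)\le d(B)+|B|\,d(p,q)$, so $d(p,q)>\beta$. If both clusters are singletons, merge them and split one point off a larger cluster, which exists because $k<n$. Then $d(p,q)=d(J)>\beta$.
\end{proof}

Let $G(N,1/2,\kappa)$ be the random graph $G(N,1/2)$ with a clique added on $\kappa$ random vertices. The \textbf{planted clique hypothesis} states that, for some $\delta\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes $G(N,1/2,\lceil N^\delta\rceil)$ from $G(N,1/2)$ with error probability $o(1)$. The \textbf{strong planted clique hypothesis} (cf.~\cite{MRS}) asserts the same for time $N^{o(\log N)}$.

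\section{Lower bounds}\label{sec:lbs}

As in~\cite{BR}, the \textbf{metric of a graph} assigns distance $1/2$ to adjacent vertices and distance $1$ to all other pairs of distinct vertices.

\begin{theorem}\label{thm:lb}
Fix $\epsilon\in(0,1/2)$. Consider min-sum instances with distances in $\{1/2,1\}$ and clusters of equal size that are both additive $(1/2-\epsilon)$-resilient and multiplicative $(2-\epsilon)$-resilient. Under the planted clique hypothesis, no randomized polynomial-time algorithm solves every such instance with probability at least $2/3$. Under the strong hypothesis, no $n^{o(\log n)}$-time algorithm does.
\end{theorem}

We first produce a graph in which one hidden clique is the only dense subgraph of its size. We then overlay many copies of this graph so that the copies of the clique partition the vertices, wherever the clique may be.

\subsection{Isolating a clique}

\begin{definition}
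Let $F$ be a graph properly colored with $m$ colors. A clique $Q$ of size $m$ is \textbf{$\eta$-isolated} if
\begin{enumerate}
\item[(a)] each vertex outside $Q$ has at most $\eta m$ neighbors in $Q$, and
\item[(b)] each nonempty set $U$ of at most $m$ vertices outside $Q$ contains a vertex with at most $\eta m$ neighbors in $U$.
\end{enumerate}
\end{definition}

Fix $\delta\in(0,1/2)$ and $\eta\in(0,1)$. Given a graph $G$ on a set $V$ of $N$ vertices, put
$$\kappa=\lceil N^\delta\rceil,\qquad \ell=\lceil48/(\delta\eta)^2\rceil,\qquad m=\lceil\ell\log N\rceil,\qquad t=\lfloor(N/\kappa)^\ell\rfloor.$$
For each of $m$ colors, draw $t$ independent uniform tuples from $V^\ell$. These $mt$ draws are the vertices of $F$. Two tuples of different colors are adjacent if each entry of one is equal or adjacent in $G$ to each entry of the other.

Suppose that $G\sim G(N,1/2,\kappa)$ has planted clique $K$. Call a tuple \emph{pure} if it lies in $K^\ell$, and let $\cA$ be the event that each color has exactly one pure tuple. For a single color, this has probability tending to $1/e$. Thus $\Pr[\cA]\ge3^{-m}$ for large $N$, and $\cA$ is independent of $(G,K)$.

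\begin{lemma}\label{lem:isolate}
Conditioned on $\cA$, with probability $1-o(1)$ the pure tuples have $\ell m$ distinct entries and form an $\eta$-isolated clique in $F$.
\end{lemma}

\begin{proof}
Condition also on $K$ and on which draws are pure. The pure tuples are then uniform in $K^\ell$, the others are uniform in $V^\ell\setminus K^\ell$, and the pairs of $V$ not contained in $K$ are edges with probability $1/2$. All these choices are independent. The pure tuples form a clique $Q$. Their entries are distinct with probability at least $1-(\ell m)^2/\kappa=1-o(1)$.

Given distinctness, the number of pure tuples whose entries are all adjacent to a fixed $v\notin K$ is binomial with parameters $m$ and $2^{-\ell}$. It exceeds $\eta m$ with probability at most $2^m2^{-\ell\eta m}\le N^{-2}$. Every impure tuple has an entry outside $K$, so a union bound over $v$ proves~(a).

For~(b), let $j=\lceil\eta m\rceil$. We claim that with probability $1-o(1)$,
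\begin{quote}
$(*)$ any $j$ impure draws contain at least $\delta\ell j/2$ distinct entries, of which at least $\delta j/2$ lie outside $K$.
\end{quote}
A given sequence of $j$ impure tuples is realized by some $j$ draws with probability at most $(mt)^j(2N^{-\ell})^j\le(2m/\kappa^\ell)^j$. At most $N^w\kappa^{w'}(\ell j)^{\ell j}$ sequences have $w$ distinct entries outside $K$ and $w'$ inside $K$. Impurity implies $w'\le(\ell-1)j$. So if $w<\delta j/2$, then $N^w\kappa^{w'}\le\kappa^{\ell j-j/2}$. If $w+w'<\delta\ell j/2$, then $N^w\kappa^{w'}\le\kappa^{\ell j/2}\le\kappa^{\ell j-j/2}$. Summing over $w$ and $w'$, we find that $(*)$ fails with probability at most
$$(\ell j+1)^2\left(\frac{2m(\ell j)^\ell}{\sqrt\kappa}\right)^j=o(1).$$

Now fix tuples satisfying $(*)$. If (b) fails, then $F$ contains a graph $F'$ of minimum degree at least $j$ on at most $m$ impure tuples. Since $mt\le N^\ell\le2^m$, there are at most $2^{2m^2}$ candidates for $F'$. The tuples of a candidate contain at least $\delta j/2$ distinct entries outside $K$. For $F'\subseteq F$ to hold, each of these entries must be adjacent in $G$ to at least $\delta\ell j/2-1\ge\delta\ell j/4$ specified vertices. This prescribes at least $\delta^2\ell j^2/16\ge3m^2$ distinct random edges. Hence (b) fails with probability at most $2^{2m^2-3m^2}$.
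\end{proof}

\subsection{From one clique to a clustering}

Let $F$ have $M$ vertices and proper coloring $\chi:V(F)\to[m]$. For each prime $q$, Lazebnik and Ustimenko~\cite{LU} give an explicit $q$-regular bipartite graph $\Gamma$ on $2q^5$ vertices with girth at least $10$. Choose $q\in[M,2M]$, and call the two sides $\Sigma$ and $\Pi$. As $\Gamma$ is regular and bipartite, we can find $M$ edge-disjoint perfect matchings in it. We view them as bijections $\pi_u:\Sigma\to\Pi$ indexed by $u\in V(F)$.

Set $S=[m]\times\Pi$ and $k=|\Pi|$. For each $\sigma\in\Sigma$, place a \emph{copy} of $F$ in $S$ by the injection
$$u\longmapsto(\chi(u),\pi_u(\sigma)).$$
Let $H$ be the union of these copies and let $d$ be the metric of $H$. The construction takes polynomial time.

\begin{lemma}\label{lem:tile}
Let $\eta=\epsilon/30$ and $m\ge\eta^{-2}$. If $F$ has an $\eta$-isolated clique $Q$, then the copies of $Q$ are the optimal clusters of $(S,d,k)$, and the instance is additive $(1/2-\epsilon)$-resilient and multiplicative $(2-\epsilon)$-resilient.
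\end{lemma}

\begin{proof}
The clique $Q$ has one vertex of each color, and each $\pi_u$ is a bijection. So the copies $C_\sigma$ of $Q$ form a partition $\cC$ of $S$ into $k$ sets of size $m$.

Consider the incidence graph between the copies of $F$ and the points of $S$. Forgetting colors maps it to $\Gamma$, injectively on edges, so it too has girth at least $10$. In particular, two copies share at most one point, and each edge of $H$ belongs to exactly one copy. Call an edge of $H$ \emph{stray} if it is not in $E(\cC)$. We prove two bounds on stray edges.

\emph{First, a point $p\notin C_\sigma$ has at most $\eta m$ neighbors in $C_\sigma$.} If $p$ belongs to copy $\sigma$, then so do all its edges to $C_\sigma$, and (a) applies. Otherwise $p$ has at most one neighbor in $C_\sigma$, since two would give a cycle of length $4$ or $6$ in the incidence graph.

\emph{Second, a set $T\subseteq S$ spans at most $6\eta|T|\max(m,|T|)$ stray edges.} Suppose that $0<|T|\le m$. Within each copy, we orient the stray edges spanned by $T$ so that all outdegrees are at most $2\eta m$. To do so, direct the edges meeting $Q$ towards $Q$, and orient the others by repeatedly removing the vertex supplied by~(b).

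Let $D_p$ be the total outdegree of $p$ over all copies. At least $D_p(D_p-2\eta m)$ ordered pairs $(x,y)$ of out-neighbors of $p$ are reached through two different copies. Each gives a path of length $4$ from $x$ to $y$ in the incidence graph, with midpoint $p$. By the girth bound, such a path is determined by its ends. Therefore
$$\sum_{p\in T}D_p(D_p-2\eta m)\le|T|^2\le m|T|.$$
By convexity, the average outdegree is at most $2\eta m+\sqrt m\le3\eta m$. So $T$ spans at most $3\eta m|T|$ stray edges. If $|T|>m$, averaging over the $m$-element subsets of $T$ gives at most $3\eta m^2\binom{|T|}{2}/\binom m2\le6\eta|T|^2$ stray edges.

Now let $\cX\ne\cC$ have at most $k$ parts. Equal part sizes minimize the number of pairs within parts, so $|J|\ge|B|$, and hence $J\ne\emptyset$. For each part $X_j$, let $P_j$ be a largest intersection of $X_j$ with a set $C_\sigma$, and put $r_j=|X_j\setminus P_j|$. By the two bounds, $X_j$ spans at most $7\eta r_j\max(m,r_j)$ stray edges.

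Take $p\in X_j\setminus P_j$, and suppose that the set $C_\sigma$ containing $p$ meets $X_j$ in $x$ points. Then $p$ lies in $(m-x)+(|X_j|-x)$ pairs of $J\cup B$. This number is at least $\max(m,r_j)$, because $|X_j|-x\ge|P_j|\ge x$ and $|X_j|-x\ge r_j$. Thus
$$\sum_jr_j\max(m,r_j)\le2(|J|+|B|)\le4|J|.$$
So at most $28\eta|J|$ pairs of $J$ are edges of $H$, and
$$d(J)\ge(1-14\eta)|J|>(1-\epsilon/2)|B|.$$
Since $d(B)=|B|/2$, both conclusions follow from Lemma~\ref{lem:char}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Suppose that a clustering algorithm as in the theorem exists. Given $G$, repeat the following $N3^m=N^{O(1)}$ times. Build $F$ with $\eta=\epsilon/30$, build $(S,d,k)$, and run the algorithm up to its time bound. For each returned part that lies within a copy of $F$, collect the entries of the corresponding tuples. Accept if they form a clique of $G$ with at least $3\log N$ vertices.

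With probability $1-o(1)$, the graph $G(N,1/2)$ has no such clique, and we reject. In the planted case, apply Markov's inequality to Lemma~\ref{lem:isolate}. With probability $1-o(1)$ over $(G,K)$, the conclusion of that lemma has probability at least $1/2$ given $(G,K)$ and $\cA$. By Lemma~\ref{lem:tile}, each repetition then accepts with probability at least $3^{-m}/3$. So some repetition accepts with probability $1-o(1)$. As $n=N^{O(1)}$, the total time is polynomial or $N^{o(\log N)}$, respectively.
\end{proof}

\subsection{Stable instances}

For comparison, we record that the NP-hardness bound of~\cite{BR} for stability extends beyond $1/2$. This is an additive counterpart of the bound $5/2$ in~\cite{DLS}.

\begin{theorem}\label{thm:stable}
For each $\beta<3/4$, min-sum clustering is NP-hard on additive $\beta$-min-sum stable instances.
\end{theorem}

\begin{proof}
We reduce from exact cover by $3$-sets. Take a vertex for each element. For each set $\{x_1,x_2,x_3\}$, add six new vertices and the triangles $a_1a_2a_3$, $b_1b_2b_3$, and $x_ia_ib_i$ for $i=1,2,3$. The graph has no other triangles, and no two triangles share an edge. A partition into triangles uses either all three triangles $x_ia_ib_i$ of a set or none, so such partitions correspond to exact covers.

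Use the metric of this graph, with $k=n/3$. If an exact cover exists, the optimal clusterings are exactly the partitions into triangles, since these minimize both the number of pairs and the distance of each pair. A vertex has at most one neighbor in a triangle that does not contain it. So for $p\in C_i$ and $j\ne i$,
$$d(p,C_j)\ge5/2>1+2\beta=d(p,C_i)+\beta(|C_i|-1).$$
The instance is therefore stable, and its optimum reveals an exact cover.
\end{proof}

\section{Strong consequences of resilience}\label{sec:poly}

Above $1/2$, all but a constant number of clusters are connected by short distances. The remaining clusters are determined by cardinalities alone.

\begin{theorem}\label{thm:poly}
For each fixed $\beta>1/2$, additive $\beta$-resilient min-sum instances can be solved in polynomial time.
\end{theorem}

\begin{proof}
Connect two points if their distance is at most $\beta$, and call the components \emph{blocks}. By Lemma~\ref{lem:sep}, each cluster is a union of blocks. Call a cluster \emph{composite} if it contains more than one. If a partition $\cX\ne\cC$ into at most $k$ parts keeps every block whole, then its broken pairs have distance greater than $\beta$. Hence~\eqref{eq:res} gives
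\begin{equation}\label{eq:count}
|J|>2\beta|B|.
\end{equation}
We draw three conclusions.

First, $|J|>|B|$. So $\cC$ uniquely minimizes $\sum_j|X_j|^2$ among the partitions into at most $k$ parts that keep blocks whole.

Second, a non-composite cluster $C_j$ is larger than any block $P$ of a composite cluster $C_i$. Indeed, moving $A=C_i\setminus P$ to $C_j$ gives $|A||C_j|>2\beta|A||P|$.

Third, at most $c=1+\lfloor\log6/\log(2\beta)\rfloor$ clusters are composite. To see this, divide each composite cluster into two nonempty unions of blocks, of sizes $a\le b$. If $m$ is the smallest cluster size, then $m/2\le b\le3m$ by Lemma~\ref{lem:sep}. Among $c+1$ composite clusters, two would have sizes $(a,b)$ and $(a',b')$ with $b\le b'\le2\beta b$. Exchanging their smaller sides would give
$$|J|=ab'+a'b\le2\beta(ab+a'b')=2\beta|B|,$$
contrary to~\eqref{eq:count}.

By the second and third conclusions, the $\max(k-c,0)$ largest blocks are clusters, however ties are broken. Set them aside. By the first, it remains to distribute the other blocks among $\min(k,c)$ parts so as to minimize the sum of the squared sizes. Dynamic programming over the at most $(n+1)^c$ vectors of part sizes does this in polynomial time.
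\end{proof}

\section{Resilience below one half}\label{sec:qp}

We now show that the running time in Theorem~\ref{thm:lb} is the right one.

\begin{theorem}\label{thm:qp}
For each fixed $\beta>2/5$, additive $\beta$-resilient min-sum instances can be solved in time $n^{O(\log n)}$.
\end{theorem}

Resilience is preserved when $\beta$ decreases, so throughout this section we take $\beta=2/5+\epsilon$ with $0<\epsilon\le1/10$.

\subsection{A modified objective}

Define the \textbf{similarity} of two points and the \textbf{potential} of a partition by
$$s(p,q)=\max\left\{1-d(p,q),\ \tfrac95-3d(p,q)\right\},\qquad \Psi(\cX)=3|E(\cX)|-s(E(\cX)).$$
Each pair within a part contributes between $6/5$ and $3$ to $\Psi$. The moves below destroy joined pairs up to three times as often as they repair broken ones. The potential is chosen so that resilience pays for this factor.

\begin{lemma}\label{lem:gap}
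Every partition $\cX\ne\cC$ into at most $k$ parts satisfies
$$g(\cX)\doteq3(|J|-|B|)+s(B)-3s(J)\ \ge\ \frac\epsilon2(|J|+|B|).$$
\end{lemma}

\begin{proof}
Pairs in $J$ have distance greater than $2/5$ by Lemma~\ref{lem:sep}, so $3-3s=3d$ on $J$. On $B$ we have $3-s\le3d+6/5$. Thus $g(\cX)\ge3u$, where $u=d(J)-d(B)-\frac25|B|$. Inequality~\eqref{eq:res} gives $u\ge\epsilon|B|$, and the bounds on distances give $u\ge\frac25|J|-\frac75|B|$. Hence $|J|+|B|\le\frac52u+\frac92|B|\le6u/\epsilon$.
\end{proof}

\subsection{Improving moves exist}

A \textbf{labeling} is an ordered partition $\cX=(X_1,\dots,X_k)$ of $S$ whose parts may be empty. We show that every incorrect labeling has an improvement that is quadratic in the number of points moved. Such an improvement can be detected by sampling.

\begin{lemma}\label{lem:move}
There is a constant $c=c(\epsilon)>0$ with the following property. If a labeling $\cX$ does not induce the partition $\cC$, then some labeling $\cY$ differs from it on $r\ge1$ points and satisfies $\Psi(\cY)\le\Psi(\cX)-cr^2$.
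\end{lemma}

\begin{proof}
Put $\eta=\epsilon/14400$, $L=\eta^{-8}$, and $c=\epsilon/(500L)$. Let $m$ be the smallest cluster size. All clusters have at most $3m$ points, so $n/k\le3m$. If a part of $\cX$ has more than $10m$ points, moving one of them to a smallest part lowers $\Psi$ by at least $12m-9m\ge c$. We may therefore assume that $|X_j|\le10m$ for all $j$.

Number the clusters so that $i=j$ whenever $C_i\cap X_j$ contains more than half of both $C_i$ and $X_j$. A \emph{piece} is a nonempty set $C_i\cap X_j$ with $i\ne j$. Let $R\ge1$ be the total size of the pieces. A point in a piece of size $x$ lies in $(|C_i|-x)+(|X_j|-x)$ pairs of $J\cup B$. This is at least $m/2$: either $x\le|C_i|/2$, or else $|X_j|-x\ge x>m/2$. So $|J|+|B|\ge mR/4$, and Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:g}
g(\cX)\ge\epsilon mR/8.
\end{equation}
If $R\le Lm$, take $\cY=\cC$ and $r=R$. Then $\Psi(\cX)-\Psi(\cC)\ge g(\cX)\ge cR^2$, as required. From now on assume $R>Lm$.

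\medskip\noindent\emph{The move.}
Form $I\subseteq[k]$ by including each index independently with probability $\theta=Lm/R$. Treat each piece $C_i\cap X_j$ as follows.
\begin{itemize}
\item If $i\in I$, move it to part $i$. If also $j\notin I$, we say it leaves a \emph{hole} of its own size in part $j$.
\item If $i\notin I$ and $j\in I$, remove it from part $j$ and call it \emph{evicted}.
\end{itemize}
Part $i$ now equals $C_i$ for each $i\in I$. We next fill the holes with the evicted pieces, keeping each piece whole.

Call a piece or hole \emph{small} if its size is at most $\eta m$, and \emph{large} otherwise. Group the large ones into at most $4/\eta^2$ classes according to the value of $\lceil\text{size}/(\eta^2m)\rceil$. In each class, match as many evicted pieces as possible to distinct holes, and put each matched piece in the part containing its hole.

Let $h_j$ be the total size of the small holes in part $j$, let $h=\sum_jh_j$, and let $e$ be the total size of the small evicted pieces. Send each small evicted piece independently to part $j$ with probability $h_j/\max(h,e)$, and leave it unplaced with the remaining probability.

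Give every unplaced piece, large or small, a temporary part of its own. Call the resulting partition $\cZ$, and let $W$ be the number of points in temporary parts. Finally, move these points one at a time to a currently smallest one of the $k$ regular parts. This gives a labeling $\cY$ with
\begin{equation}\label{eq:cleanup}
\Psi(\cY)\le\Psi(\cZ)+9mW.
\end{equation}

The total size of the moved and evicted pieces is at most $\rho=\sum_{i\in I}|C_i\triangle X_i|$. Each $|C_i\triangle X_i|$ is at most $13m$, and these numbers sum to $2R$ over all $i$. Hence
\begin{equation}\label{eq:moments}
\Ex\rho=2Lm,\qquad \Ex\rho^2\le4L^2m^2+26Lm^2\le30L^2m^2.
\end{equation}

\medskip\noindent\emph{Few points are unplaced.}
Fix a class of large pieces. Let $a_i$ be the number of its pieces in $X_i$ minus the number in $C_i$. The number of evicted pieces in the class minus the number of holes is $\sum_{i\in I}a_i$. We have $\sum_ia_i=0$, $|a_i|\le10/\eta$, and $\sum_i|a_i|\le2R/(\eta m)$. So this difference has mean zero and variance at most $\theta\sum_ia_i^2\le20L/\eta^2$.

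The same calculation for small pieces, weighted by size, has $|a_i|\le10m$ and $\sum_i|a_i|\le2R$. It shows that $e-h$ has mean zero and variance at most $20Lm^2$. Given $I$, the unplaced small pieces have expected total size $\max(e-h,0)$. Since every piece has at most $3m$ points,
\begin{equation}\label{eq:W}
\Ex W\le\frac4{\eta^2}\cdot3m\cdot\frac{\sqrt{20L}}\eta+m\sqrt{20L}\le60\eta Lm.
\end{equation}

\medskip\noindent\emph{The number of pairs.}
Condition on $I$. For $j\notin I$, let $z_j$ be the size of part $j$ in $\cZ$, and let $H_j\le10m$ be the total size of its large holes. A matched piece is at most $1+\eta$ times as large as its hole, and the small pieces sent to part $j$ have expected total size at most $h_j$. Therefore
$$\Ex[z_j\mid I]^2\le(|X_j|+\eta H_j)^2\le|X_j|^2+30\eta mH_j.$$
By independence, $\sum_{j\notin I}\operatorname{Var}(z_j\mid I)\le\eta me$. Also $e+\sum_jH_j\le\rho$, and the squared sizes of the temporary parts sum to at most $3mW$. A partition with part sizes $n_1,n_2,\dots$ has $\frac12(\sum_jn_j^2-n)$ pairs within parts. Thus
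$$\Ex\big[|E(\cZ)|-|E(\cX)|\ \big|\ I\big]\le\frac12\sum_{i\in I}(|C_i|^2-|X_i|^2)+15\eta m\rho+\frac32m\,\Ex[W\mid I].$$
Averaging over $I$ and using \eqref{eq:moments} and~\eqref{eq:W},
\begin{equation}\label{eq:pairs}
\Ex\big[|E(\cZ)|-|E(\cX)|\big]\le\theta(|B|-|J|)+120\eta Lm^2.
\end{equation}

\medskip\noindent\emph{The similarity.}
No set $C_i\cap X_j$ is divided in $\cZ$, so all pairs in $E(\cX)\cap E(\cC)$ stay together. A broken pair in $C_i$ is reunited if $i\in I$, which has probability $\theta$. A joined pair in $X_j$, with ends in $C_i$ and $C_{i'}$, is separated only if $I$ meets $\{i,i',j\}$, which has probability at most $3\theta$. Since $s\ge0$,
\begin{equation}\label{eq:sim}
\Ex\big[s(E(\cZ))-s(E(\cX))\big]\ge\theta s(B)-3\theta s(J).
\end{equation}

\medskip\noindent\emph{Conclusion.}
Combining \eqref{eq:cleanup} with \eqref{eq:W}--\eqref{eq:sim}, and then using~\eqref{eq:g},
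$$\Ex[\Psi(\cY)-\Psi(\cX)]\le-\theta g(\cX)+900\eta Lm^2\le-\epsilon Lm^2/16.$$
By~\eqref{eq:moments}, $c\,\Ex\rho^2<\epsilon Lm^2/16$. So some outcome has $\Psi(\cY)<\Psi(\cX)-c\rho^2$. In this outcome $\cY$ differs from $\cX$ on $r$ points, where $1\le r\le\rho$.
\end{proof}

\subsection{Finding an improving move}

\begin{lemma}\label{lem:find}
Given a labeling $\cX$ that does not induce $\cC$, we can find a labeling of potential at most $\Psi(\cX)-c/2$ in time $n^{O(\log n)}$.
\end{lemma}

\begin{proof}
Represent labelings by indicator vectors in $\mathbb{R}^{S\times[k]}$, and let $\Delta$ be their convex hull, a product of simplices. Then $\Psi(x)=\frac12x^\top Ax$, where $A_{(p,i),(q,j)}$ equals $3-s(p,q)$ if $i=j$ and $p\ne q$, and is zero otherwise. This formula extends $\Psi$ to $\Delta$.

Let $x$ represent $\cX$, and let $x+z$ represent the labeling from Lemma~\ref{lem:move}. The vector $z$ is a sum of $2r$ signed unit vectors. Sample $\tau$ of them uniformly with replacement, and let $\hat z$ be their sum multiplied by $2r/\tau$. Each coordinate of $A\hat z$ is an average of $\tau$ independent variables in $[-6r,6r]$, and $\Ex A\hat z=Az$. By Hoeffding's inequality and a union bound over the $nk$ coordinates, for a suitable $\tau=O(c^{-2}\log n)$ some sample satisfies $\|A(z-\hat z)\|_\infty\le cr/4$.

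Enumerate all $r\le n$ and all $(2nk)^\tau$ sequences of signed unit vectors. For each resulting $\hat z$, solve the linear program
$$\text{minimize }\ w^\top Ax+\tfrac12w^\top A\hat z\quad\text{subject to}\quad x+w\in\Delta,\ \ \|w\|_1\le2r,\ \ \|A(w-\hat z)\|_\infty\le cr/4.$$
At any feasible $w$, the objective differs from $\Psi(x+w)-\Psi(x)$ by $\frac12|w^\top A(w-\hat z)|\le cr^2/4$. For the correct choice of $r$ and $\hat z$, the vector $z$ is feasible. The optimal $w$ then satisfies $\Psi(x+w)\le\Psi(x)-cr^2/2$.

The function $\Psi$ is affine in the coordinates belonging to any one point. So we can round $x+w$ to a labeling, one point at a time, without increasing $\Psi$. Return the best labeling obtained over all choices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qp}]
Start from any labeling, and apply the procedure of Lemma~\ref{lem:find} for as long as it lowers $\Psi$ by at least $c/2$. Since $0\le\Psi\le3\binom n2$, there are $O(n^2/c)$ rounds. By Lemma~\ref{lem:find}, the final labeling induces $\cC$.
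\end{proof}

\begin{corollary}
For fixed $\beta>2/5$, additive $\beta$-resilient min-sum clustering is not NP-hard, even under randomized reductions, unless every problem in NP has a randomized $n^{O(\log n)}$-time algorithm.
\end{corollary}

\section{Discussion}

The constant $1/2$ that Ben-David and Reyzin obtained for additive stability turns out to be the threshold for additive resilience, assuming that planted clique is hard. The two notions behave differently on both sides of it. Stable instances are NP-hard for all $\beta<3/4$, while resilient instances can be solved in quasi-polynomial time above $2/5$ and in polynomial time above $1/2$.

Three questions remain open. At $\beta=1/2$ itself, we have only the quasi-polynomial algorithm. We have located the end of NP-hardness only between a small constant $\beta_0$ and $2/5$. Finally, we do not know whether Theorem~\ref{thm:lb} follows from a worst-case assumption such as the Exponential Time Hypothesis.

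\appendix

\section{NP-hardness for small resilience}

Call a CNF formula \textbf{$\sigma$-stable} if it has a unique satisfying assignment $x^*$, and every assignment that differs from $x^*$ in $h$ variables violates at least $\sigma h$ clauses. We use the following result, which follows from Hypothesis~1 of Friggstad et~al.~\cite{FKS}, proved by Paradise~\cite{Par}. There are constants $b,\sigma>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds $x^*$ for all $\sigma$-stable formulas with at most $b$ variables per clause and at most $b$ occurrences per variable. Our reduction follows the stability-preserving approach of~\cite{FKS} and uses the standard cycle gadget for three-dimensional matching.

\begin{theorem}\label{thm:np}
There is a constant $\beta_0>0$ such that additive $\beta_0$-resilient min-sum instances cannot be solved in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.
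\end{theorem}

\begin{proof}
Given a formula as above, we first build an exact cover instance. Each variable and each clause has two private elements, and each occurrence of a variable $v$ in a clause $\gamma$ gives an element $(v,\gamma)$.
\begin{itemize}
\item A variable $v$ has one set for each truth value. Both contain its private elements, and the set for \emph{true} also contains all elements $(v,\gamma)$.
\item A clause $\gamma$ has one set for each assignment to its variables that satisfies it. This set contains the private elements of $\gamma$ and those $(v,\gamma)$ for which $v$ is assigned \emph{false}.
\end{itemize}
Exact covers correspond bijectively to satisfying assignments.

Next we build a graph with three vertices $e^1,e^2,e^3$ for each element $e$. Each set $\{e_1,\dots,e_r\}$ receives the following \emph{gadget}. For $i=1,2,3$, take a new cycle of length $2r$ and complete each of its edges to a triangle. The apexes, in cyclic order, are $e_1^i,t_1^i,\dots,e_r^i,t_r^i$, where the $t_j^i$ are new vertices. Add also the triangles $t_j^1t_j^2t_j^3$. Since $r\ge2$, the graph has no further triangles.

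Suppose that disjoint triangles cover all vertices of a gadget. Each cycle then uses either all its $e$-apexes or all its $t$-apexes, and the triangles $t_j^1t_j^2t_j^3$ force the three cycles to agree. Call the gadget \emph{on} in the first case and \emph{off} in the second. Partitions into triangles thus correspond bijectively to exact covers, so there is exactly one such partition $\cC$, and it reveals $x^*$.

Use the metric of this graph, with $k=n/3$. Let $\cX\ne\cC$ have $k$ parts, possibly empty. Let $u$ be the number of points in parts that are not triangles of the graph; then $u\ge1$. If $\nu$ pairs of $E(\cX)$ are non-edges, then
$$d(J)-d(B)=\frac14\sum_j(|X_j|-3)^2+\frac\nu2\ge\frac u{16}.$$
The inequality holds part by part, since $4(x-3)^2\ge x$ for integers $x\ne3$.

It remains to show that $|B|=O(u)$, with a constant depending only on $b$ and $\sigma$. Call a variable or clause \emph{clean} if all vertices of the gadgets of its sets lie in parts that are triangles. Each vertex belongs to $O(1)$ gadgets, so all but $O(u)$ variables and clauses are clean. A clean variable or clause has exactly one gadget on, because of its private elements. This assigns values to the clean variables, and we set the others arbitrarily.

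If a clause $\gamma$ and all its variables are clean, each element $(v,\gamma)$ is covered exactly once. The set chosen for $\gamma$ then agrees with our assignment, so $\gamma$ is satisfied. Hence $O(u)$ clauses are violated, and by $\sigma$-stability the assignment differs from $x^*$ in $O(u)$ variables. All but $O(u)$ gadgets are therefore in the same state as in $\cC$. Gadgets have bounded size, so all but $O(u)$ triangles of $\cC$ are parts of $\cX$.

Thus $|B|\le\lambda u$ for a constant $\lambda\ge1$, and~\eqref{eq:res} holds with $\beta_0=1/(17\lambda)$.
\end{proof}

\end{document}
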